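\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\bigO{\mathcal{O}}
\def\softO{\widetilde{\mathcal{O}}}
\def\ii{\mathbf{i}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\def\smin{\sigma_{\min}}
\def\K{\mathcal{K}}
\def\V{\mathcal{V}}
\def\Z{\mathcal{Z}}
\def\gs{\gamma_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TaQ}{TaQ}
\DeclareMathOperator{\adj}{adj}

\title{Exact Globality Certificates for Kreiss Constants\\ and the Distance to Uncontrollability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitchell's globality certificates compare a level $\gamma$ with the reciprocal Kreiss constant of an $n\times n$ matrix $A$, or with the distance to uncontrollability of a pair $(A,B)$, by solving an eigenvalue problem of order $2n$ at each of $k$ angles. His analysis does not bound $k$, and it assumes that an adaptive interpolant is accurate. We show that the interpolation can be made exact. Given the spectrum of $A$, it suffices to use $n-1$ angles for the continuous-time Kreiss constant, $2n-1$ for the discrete-time one (both with $0<\gamma<1$), and $n$ for the distance to uncontrollability. Among deterministic adaptive tests that see only these spectra at level $\gamma$, the count $n-1$ is optimal for sufficiently small $\gamma$, and the count $n$ is optimal for systems with $n$ inputs. For such systems with $\|A\|\le1$ and a relative tolerance $\eps\le10^{-4}$, the optimal count has order $\min\{n,1+1/(\gamma\sqrt\eps)\}$. We also decide whether $\gamma$ exceeds the global minimum, with no tolerance and no genericity assumption, in $\softO(n^{\omega+1})$ operations deterministically and $\softO(n^3)$ by a Monte Carlo algorithm. All results concern exact arithmetic.
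\end{abstract}

\noindent\textbf{Notation:} Throughout, $n\ge2$ and $z=x+\ii y=r\e^{\ii\theta}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\Lambda(A)$ for the spectrum with multiplicities, $\chi$ for the characteristic polynomial of $A$, and $\mu$ for Lebesgue measure. An \emph{operation} is an exact arithmetic operation or comparison on real numbers. We fix $\omega\in(2,2.38)$ such that matrices of order $n$ can be multiplied in $\bigO(n^\omega)$ operations. The symbol $\softO$ hides factors polylogarithmic in the dimension or degree, and nothing that depends on the entries.

\section{Introduction}
We first recall the quantities to be computed and the methods available for them. We then state the theorem of Mitchell \cite{Mit21} that this paper strengthens.

\subsection{The distance to uncontrollability}
For $A\in\C^{n\times n}$ and $B\in\C^{n\times m}$, Eising \cite{Eis84} showed that the distance from $\dot x=Ax+Bu$ to the set of uncontrollable systems is
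\[
 \tau(A,B)=\min_{z\in\C}\smin\big([\,A-zI\ \ B\,]\big). \tag{U}
\]
Only $BB^*$ matters, so we assume $m\le n$. Given $\gamma$ and a tolerance $\eta>0$, Gu's test \cite{Gu00} establishes either $\tau\le\gamma$ or $\tau>\gamma-\eta/2$ from an eigenvalue problem of order $2n^2$, at cost $\bigO(n^6)$. Burke, Lewis and Overton \cite{BLO04} used it to obtain any prescribed accuracy. The divide-and-conquer version \cite{GMO06} costs $\bigO(n^4)$ on average and $\bigO(n^5)$ in the worst case. Semidefinite lower bounds were studied by Ebihara \cite{Ebi08}.

\subsection{The Kreiss constant of a matrix}
The Kreiss constant $\K(A)$ determines the peak of $\|\e^{tA}\|$, or of $\|A^j\|$, to within a factor $\e n$ \cite[Chapter~18]{TE05}. Its continuous- and discrete-time versions are given by
\begin{align*}
 \K(A)^{-1}&=\inf_{x>0}\ \smin(zI-A)/x, \tag{C}\\
 \K(A)^{-1}&=\inf_{r>1}\ \smin(zI-A)/(r-1). \tag{D}
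\end{align*}
Mitchell \cite{Mit20} gave globally convergent methods with the same costs as those above. Apkarian and Noll \cite{AN20} expressed the continuous-time problem as one of robust performance analysis. See \cite{NP26} for a recent survey.

\subsection{Motivation and contribution of the paper}
Let $\gs$ be the optimal value in (C), (D) or (U). A \emph{level} is a number $\gamma>0$, with $\gamma<1$ in cases (C) and (D), where $\gs\le1$ always holds. Put
\begin{equation}\label{eq:P}
 P_\gamma=(A-zI)(A-zI)^*+
 \begin{cases}
 -\gamma^2x^2I&\text{in (C)},\\
 -\gamma^2(r-1)^2I&\text{in (D)},\\
 BB^*-\gamma^2I&\text{in (U)},
 \end{cases}
 \qquad p_\gamma=\det P_\gamma .
\end{equation}
Then $\gs<\gamma$ if and only if $P_\gamma$ has a negative eigenvalue at some feasible point.

Following an idea of Byers \cite{Bye88}, Mitchell attaches to each angle $\theta$ a pencil of order $2n$ \cite[Theorems 2.1, 3.1 and 4.1]{Mit21}. Its value at the spectral parameter $\ii r$ is
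\[
 \begin{bmatrix}A-zI&U\\ V&-(A-zI)^*\end{bmatrix},
\]
where $U=-V=\gamma xI$ in (C), $U=-V=\gamma(r-1)I$ in (D), and $U=\gamma^{-1}BB^*-\gamma I$, $V=\gamma I$ in (U). The determinant is $(-1)^np_\gamma(r,\theta)$. We call a computation of the spectrum of this pencil an \emph{evaluation}. The polynomial $p_\gamma(\cdot,\theta)$ has degree $2n$ and a leading coefficient independent of $A$ and $B$, so an evaluation carries the same information as this polynomial.

From these spectra Mitchell builds a certificate function of $\theta$ whose zero set is
\[
 \Z(\gamma)=\{\theta: p_\gamma(r,\theta)=0\text{ for some }r>r_0\}.
\]
Here $r_0=1$ in (D), $r_0=0$ otherwise, and $|\theta|<\pi/2$ in (C). His method rests on the implications
\begin{equation}\label{eq:mit}
 \gamma<\gs\ \Longrightarrow\ \Z(\gamma)=\emptyset,\qquad
 \gamma>\gs\ \Longrightarrow\ \mu(\Z(\gamma))>0
\end{equation}
\cite[Theorems 2.7, 3.5 and 4.6]{Mit21}. For our levels, they need no hypothesis on the matrices. Indeed, $P_\gamma$ is positive definite at all feasible points if $\gamma<\gs$. If $\gamma>\gs$, it has a negative eigenvalue on an open set, but is positive definite far out on every ray.

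The algorithm of \cite{Mit21} looks for $\Z(\gamma)$ by adaptive interpolation. It costs $\bigO(kn^3)$ for $k$ evaluations, and in experiments $k$ often shows little dependence on $n$. However, \eqref{eq:mit} neither bounds $k$ nor says when sampling may safely stop.

To pose that question precisely, define a \emph{level-set test} to be a deterministic procedure that is given $n$, $\gamma$ and $\Lambda(A)$, and makes evaluations at level $\gamma$ at adaptively chosen angles. It may do any further computation, but has no other access to $A$ and $B$. It must answer ``yes'' if $\gs<\gamma$ and ``no'' if $\gs>\gamma$. This covers every certificate function built from the pencil spectra, and every deterministic way of sampling it.

\begin{theorem}\label{thm:main}
Let $k_0=n-1$ in \textup{(C)}, $k_0=2n-1$ in \textup{(D)}, and $k_0=n$ in \textup{(U)}.
\begin{enumerate}
\item[(i)] For every level $\gamma$, the spectrum $\Lambda(A)$ and evaluations at any $k_0$ distinct angles (distinct modulo $\pi$ in \textup{(U)}) determine the evaluations at all angles. A further $\softO(n^3)$ operations decide whether $\mu(\Z(\gamma))>0$.
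\item[(ii)] Every level-set test needs $k_0$ evaluations in the worst case for \textup{(U)} with $m=n$. The same holds for \textup{(C)} whenever $\gamma$ is below a positive threshold depending only on $n$.
\item[(iii)] Restrict \textup{(U)} to $\|A\|\le1$ and $m=n$. Let $0<\eps\le10^{-4}$, and require the answer ``yes'' only when $\tau^2\le(1-\eps)\gamma^2$. The least worst-case number $k$ of evaluations then satisfies
\[
 \frac1{16}\min\Big\{n,\frac{10^{-3}}{\gamma\sqrt\eps}\Big\}\le k\le
 \min\Big\{n,\Big\lceil\frac{\pi}{2\gamma\sqrt\eps}\Big\rceil\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (i) turns the conditional cost $\bigO(kn^3)$ of a certificate into an unconditional $\bigO(n^4)$. Part (iii) shows that a linear number of evaluations can be necessary at a fixed relative tolerance, already for $\gamma$ of order $1/n$.

The implications \eqref{eq:mit} say nothing when $\gamma=\gs$, which is the case at a global minimizer. In fact, $\Z(\gs)$ can contain every angle (Remark~\ref{rem:tie}). Our second result covers this case too.

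\begin{theorem}\label{thm:exact}
In each of \textup{(C)}, \textup{(D)} and \textup{(U)}, for all matrices and every level $\gamma$, one can decide whether $\gs<\gamma$ deterministically in $\softO(n^{\omega+1})$ operations. A Monte Carlo algorithm that draws integers from a finite set $S$ does so in $\softO(n^3)$ operations, with error probability at most $n^{\bigO(1)}/|S|$.
\end{theorem}

Polynomial-time decidability itself follows from general real algebraic geometry \cite{BPR06}; see \cite{KS15} for the bit complexity of computing with plane curves. The point of Theorem~\ref{thm:exact} is the exponent, for arbitrarily degenerate input. Its univariate tools are classical. Interpolated subdiscriminants were used for one-parameter families of polynomials in \cite{RRS17}, and the randomized acceleration is an application of the method of Kaltofen and Villard \cite{KV04}.

Our lower bounds follow the usual adversary principle \cite{TWW88}. The main difficulty is to construct two inputs whose spectra agree \emph{exactly} at arbitrary prescribed angles, although their optimal values lie on opposite sides of $\gamma$.

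We treat (C) in \S\ref{sec:C}, (D) in \S\ref{sec:D}, and (U) in \S\ref{sec:U}. Limitations and open questions are collected in \S\ref{sec:end}.

\section{An exact certificate for continuous-time Kreiss constants}\label{sec:C}
The certificate function of \cite{Mit21} is generally nonsmooth, but the determinant behind it is a polynomial. We interpolate that polynomial instead.

\subsection{Recovering the level sets from $n-1$ rays}
For a positive definite quadratic form $Q(x,y)$, let $\V_j(Q)$ be the space of real polynomials in $x,y$ whose homogeneous part of degree $l$ is divisible by $Q^{l-j}$ for each $l>j$. Such a polynomial has degree at most $2j$. We abbreviate $\V_j=\V_j(x^2+y^2)$.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(a)] If $h$ is a real polynomial of total degree at most $j$, then $h(x,y,Q)\in\V_j(Q)$.
\item[(b)] If $x^2q\in\V_j(Q)$ and $j\ge2$, then $q\in\V_{j-2}(Q)$.
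\item[(c)] An element of $\V_j(Q)$ can be recovered from its restrictions to any $j+1$ distinct lines through the origin, in $\bigO((j+1)^3)$ operations.
\item[(d)] The space $\V_j$ consists of the real-valued polynomials of degree at most $j$ in each of $z$ and $\bar z$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a+b+i\le j$, then $x^ay^bQ^i$ has degree $l\le j+i$. This gives (a). Part (b) holds because $x$ and $Q$ are coprime.

For (c), the part of degree $l$ is $Q^{\max\{l-j,0\}}$ times a binary form of degree $\min\{l,2j-l\}\le j$. The coefficients of $r^l$ on the given lines supply values of this form at $j+1$ pairwise nonparallel vectors. Lagrange interpolation recovers it in $\bigO((j+1)^2)$ operations.

For (d), let $a+b=l>j$. Then $z^a\bar z^b$ is divisible by $(z\bar z)^{l-j}$ exactly when $a,b\le j$.
\end{proof}

\begin{theorem}\label{thm:intC}
Let $Q=(1-\gamma^2)x^2+y^2$. If two matrices have the same spectrum, their polynomials $p_\gamma$ differ by an element of $x^2\V_{n-2}(Q)$. Consequently, $p_\gamma$ can be recovered in $\bigO(n^3)$ operations from $\Lambda(A)$ and evaluations at any $n-1$ distinct angles in $(-\pi/2,\pi/2)$.
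\end{theorem}
\begin{proof}
The matrix $P_\gamma=QI-x(A+A^*)+\ii y(A-A^*)+AA^*$ is affine in $(x,y,Q)$. Hence $p_\gamma\in\V_n(Q)$. By \eqref{eq:P}, we also have $p_\gamma\equiv|\chi(z)|^2$ modulo $x^2$. Lemma~\ref{lem:V}(b) now gives the first claim. Comparing $A$ with a diagonal matrix of the same spectrum, we get
\[
 p_\gamma=\prod_{\lambda\in\Lambda(A)}\big(|z-\lambda|^2-\gamma^2x^2\big)+x^2q,\qquad q\in\V_{n-2}(Q).
\]
Each evaluation gives $q$ on one line, so Lemma~\ref{lem:V}(c) applies.
\end{proof}

\subsection{An exact level-set test}\label{sec:test}
Write $z=\rho(1+\ii s)$ with $\rho>0$ and $s\in\R$. Set $c(s)=1-\gamma^2+s^2$ and $\alpha(s)=1$; the factor $\alpha$ will be needed for the other two problems. Then
\begin{equation}\label{eq:form}
 \alpha(s)P_\gamma=c(s)\rho^2I+\rho M_1(s)+M_0(s),
\end{equation}
where $M_0,M_1$ are Hermitian matrix polynomials of degree at most two. Substitute $\rho=t^2/c(s)$ and define
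\begin{equation}\label{eq:Pi}
 \Pi(s,t)=\alpha cP_\gamma=t^4I+t^2M_1(s)+c(s)M_0(s),\qquad F=\det\Pi .
\end{equation}
The real polynomial $F$ has total degree $d=4n$ and is monic of degree $d$ in $t$. It is obtained from $p_\gamma$ in $\bigO(n^3)$ operations, by substituting $d+1$ values of $s$ and interpolating.

The angle with parameter $s$ lies in $\Z(\gamma)$ exactly when $F(s,\cdot)$ has a nonzero real root. Also, having a negative eigenvalue is an open condition, so
\begin{equation}\label{eq:neg}
 \gs<\gamma\iff \Pi(s,t)\text{ has a negative eigenvalue for some }(s,t)\in\R^2 .
\end{equation}
Call $G\in\R[s,t]$ a \emph{proxy} for $F$ if it is monic in $t$, divides $F$, and has the same irreducible factors. The total degree of a proxy equals its degree in $t$. One may take $G=F$, except in the randomized algorithm below.

We use two standard facts. For a monic real polynomial with roots $t_1,t_2,\dots$, listed with multiplicity, the \emph{subdiscriminants} are $\Delta_0=1$ and
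\begin{equation}\label{eq:sd}
 \Delta_j=\sum_{|I|=j}\ \prod_{a<b,\ a,b\in I}(t_a-t_b)^2 .
\end{equation}
First, if $j_0<j_1<\cdots$ index the nonzero subdiscriminants, the number of distinct real roots is
\begin{equation}\label{eq:pmv}
 \sum_{l:\ j_{l+1}-j_l\text{ odd}}(-1)^{(j_{l+1}-j_l-1)/2}\,\sign(\Delta_{j_l}\Delta_{j_{l+1}})
\end{equation}
\cite[Chapter~4]{BPR06}. Second, for univariate polynomials of degree at most $N$, each of the following costs $\softO(N)$ operations \cite{GG13,LR01}: evaluation at $N+1$ points, interpolation, gcd, squarefree decomposition, the list of all subdiscriminants, and the Tarski query
\[
 \TaQ(V,D)=\sum_{\xi\in\R,\ D(\xi)=0}\sign V(\xi).
\]

\begin{theorem}\label{thm:test}
Given a proxy $G$, one can decide whether $\mu(\Z(\gamma))>0$ in $\softO(n^3)$ operations.
\end{theorem}
\begin{proof}
The subdiscriminants $\Delta_j(s)$ of $G(s,\cdot)$ are polynomials of degree at most $j(j-1)<d^2$. We compute all of them in $\softO(d^3)$ operations by evaluation and interpolation at $d^2$ points. Let $e$ be the largest index with $\Delta_e\not\equiv0$, and let $D$ be the monic squarefree part of $s\Delta_e(s)$.

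By \eqref{eq:sd}, the polynomial $G(s,\cdot)$ has at most $e$ distinct complex roots, and exactly $e$ when $\Delta_e(s)\ne0$. Thus, over each component $I$ of $\{s\in\R:D(s)\neq0\}$, the distinct roots move continuously and neither meet nor split. Nonreal roots come in conjugate pairs, so the number $N_I$ of distinct real roots is constant on $I$.

Let $\nu_0=1$ if $G(s,0)\equiv0$, and let $\nu_0=0$ otherwise. Every $N_I-\nu_0$ is nonnegative, and
\[
 \mu(\Z(\gamma))>0\iff\sum_I(N_I-\nu_0)>0 .
\]
We compute this sum without locating any root of $D$. There are $1+\TaQ(1,D)$ components. For all but finitely many $s$, the indices in \eqref{eq:pmv} are those with $\Delta_j\not\equiv0$. The leftmost $N_I$ therefore follows from the signs at $-\infty$. For the remaining components, it suffices to find
\[
 \sum_{\xi\in\R,\ D(\xi)=0}\ \lim_{s\downarrow\xi}\sign U(s)
\]
for at most $d$ nonzero polynomials $U=\Delta_{j_l}\Delta_{j_{l+1}}$.

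Write $U=VT^2$ with $V,T$ real and $V$ squarefree. The limit is $\sign V(\xi)$ if $V(\xi)\ne0$, and $\sign V'(\xi)$ otherwise. The required sum is therefore $\TaQ(V,D)+\TaQ(V',\gcd(V,D))$. It costs $\softO(d^2)$ operations for each $U$.
\end{proof}

Theorems~\ref{thm:intC} and~\ref{thm:test} prove Theorem~\ref{thm:main}(i) for (C).

\subsection{Certifying globality without a tolerance}\label{sec:gap}
To handle $\gamma=\gs$, we repeat the test at a lower level. A safe decrease can be computed from the data.

\begin{theorem}\label{thm:gap}
Given $\Pi$ and a proxy $G$, one can compute in $\softO(n^3)$ operations a level $\gamma'<\gamma$ such that $\gs<\gamma$ implies $\gs<\gamma'$. For this level, $\gs<\gamma$ if and only if $\mu(\Z(\gamma'))>0$.
\end{theorem}
\begin{proof}
We keep the notation of the preceding proof. Let $R\ge1$ be the Cauchy bound for the complex roots of $D$, and put
\[
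 \sigma_1=\tfrac12\min\big\{1,\ |\operatorname{disc}D|\,(2R)^{-d^4}\big\}.
\]
Since $\deg D\le d^2$, the product formula for the discriminant shows that distinct roots of $D$ are at least $2\sigma_1$ apart. Every component $I$ has a finite endpoint, because $D(0)=0$. The point $s_I\in I$ at distance $\sigma_1$ from that endpoint is at distance at least $\sigma_1$ from all roots of $D$. Thus
\[
 |s_I|\le R+1,\qquad |\Delta_e(s_I)|\ge\delta_1:=|\operatorname{lc}\Delta_e|\,\sigma_1^{d^2},
\]
where $\operatorname{lc}$ denotes the leading coefficient.

From the coefficients of $G$, compute a bound $R'\ge1$ for the roots of $G(s,\cdot)$ that is valid for $|s|\le R+1$. By \eqref{eq:sd}, the number $\Delta_e(s_I)$ is the product of the squared differences of the distinct roots, times the product of their multiplicities. The latter product is at most $2^d$. Hence these roots are at least $2\sigma_2$ apart, where
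\[
 \sigma_2=\tfrac12\min\big\{1,\ \delta_1\,2^{-d}(2R')^{-d^2}\big\}.
\]
Between any two consecutive real roots there is therefore a point $t_0$ at distance at least $\sigma_2$ from all complex roots. It satisfies $|F(s_I,t_0)|\ge\sigma_2^d$.

Let $\kappa=\alpha c\rho^2$, so that $0\le\kappa\le t^4/(1-\gamma^2)$. Compute a common upper bound $\Omega\ge1$ for $\|\Pi\|$ and $\kappa$ on $|s|\le R+1$, $|t|\le R'$. Every eigenvalue of $\Pi(s_I,t_0)$ has modulus at least $\delta_2:=\sigma_2^d/\Omega^{n-1}$. Set
\[
 \gamma'=\gamma-\min\{\gamma/2,\ \delta_2/(2\gamma\Omega)\}.
\]
With powers formed by repeated squaring, all these numbers are found within the stated cost.

Suppose that $\gs<\gamma$. The real root curves cut each strip $I\times\R$ into open connected bands, and $\Pi$ has constant inertia on each band. By \eqref{eq:neg} and openness, it has a negative eigenvalue on some band. That band lies between two consecutive roots, since $\Pi\succ0$ for large $|t|$. It thus contains a point $(s_I,t_0)$ as above, at which $\lambda_{\min}(\Pi)\le-\delta_2$. At the corresponding $z$,
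\[
 \alpha cP_{\gamma'}=\Pi+(\gamma^2-\gamma'^2)\kappa I,\qquad (\gamma^2-\gamma'^2)\kappa<\delta_2 .
\]
So $P_{\gamma'}$ has a negative eigenvalue at and near this point, and $\gs<\gamma'$. The last assertion follows from \eqref{eq:mit}.
\end{proof}

\begin{samepage}
\noindent\textbf{Algorithm 2.1 (exact globality certificate).}
\begin{enumerate}
\item Compute a proxy for $F$ at level $\gamma$.
\item Compute $\gamma'$ by Theorem~\ref{thm:gap}.
\item Compute a proxy for $F$ at level $\gamma'$, and apply Theorem~\ref{thm:test}.
\item Return ``$\gs<\gamma$'' if $\mu(\Z(\gamma'))>0$, and ``$\gs\ge\gamma$'' otherwise.
\end{enumerate}
\end{samepage}
If $\gamma$ is the objective value at a feasible point, the second answer says that this point is a global minimizer.

\subsection{Efficient computation of a proxy}\label{sec:cost}
The randomized algorithm uses the block Wiedemann method \cite{Cop94} in the following form. It combines the analysis in \cite[Sections 2--3]{KV04} with the polynomial matrix algorithms of \cite{GJV03,Sto03}.

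\begin{quote}
Let $H\in\R^{N\times N}$, $1\le b\le N$ and $L=\lceil N/b\rceil$. Draw the entries of $X,Y\in\R^{N\times b}$ independently and uniformly from $S$. From $X^TH^jY$, $0\le j\le2L$, a randomized algorithm finds the minimal polynomial of $H$ in $\softO(b^{\omega-1}N)$ operations, with error probability at most $N^{\bigO(1)}/|S|$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:exact} for \textup{(C)}]
Only the cost of a proxy remains to be bounded. The polynomial $F(s,\cdot)$ is the characteristic polynomial of the block companion matrix $H_0(s)$ of $\Pi(s,\cdot)$, which has order $4n$. It costs $\softO(n^\omega)$ operations for each $s$ \cite{KG85}. Interpolation at $d+1$ values of $s$ gives the deterministic bound.

For the randomized bound, let $H(s)$ be the real form of $H_0(s)$. It has order $N=8n$, has entries of degree at most four, and is similar to $H_0\oplus\overline{H_0}$. It is annihilated by $F$ and has characteristic polynomial $F^2$. By Gauss's lemma, its minimal polynomial $G$ over $\R(s)$ is a proxy.

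The matrices $H^j$, $0\le j<\deg G$, are linearly independent over $\R(s)$. A nonzero minor of degree $\bigO(N^2)$ witnesses this. Away from its roots, $G(s,\cdot)$ is the minimal polynomial of $H(s)$.

Take $b=\lceil N^{2/3}\rceil$. For $j\le2L$, the coefficients of $H(s)^jY$ fill a matrix with $N$ rows and $\bigO(bL)=\bigO(N)$ columns. All polynomial matrices $X^TH(s)^jY$ can thus be computed in $\bigO(LN^\omega)$ operations. Evaluate them at $d+1$ random elements of $S$, in $\softO(b^2LN)$ operations. Apply the quoted result at each point, in $\softO(b^{\omega-1}N^2)$ operations altogether, and interpolate $G$. Since $\omega<2.38$, each of these costs is $o(N^3)$. A union bound over coinciding points, roots of the minor, and failures of the quoted algorithm gives the error estimate.
\end{proof}

\subsection{Fewer than $n-1$ evaluations do not suffice}
The construction uses a matrix whose Kreiss objective is very flat near its optimum. A perturbation that vanishes on $n-2$ lines is too low in degree to be equally flat.

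\begin{theorem}\label{thm:lowC}
For each $n$ there is $\gamma_n>0$ such that, for $0<\gamma<\gamma_n$, some $A_1$ with $\K(A_1)^{-1}>\gamma$ has the following property. For any $n-2$ angles, there is $A_2$ with $\K(A_2)^{-1}<\gamma$ whose evaluations at these angles equal those of $A_1$. The only eigenvalue of either matrix is $-1$.
\end{theorem}
\begin{proof}
\emph{A family of matrices.} Let $J$ be the upper shift of order $n-1$, and let $f$ be the last coordinate vector. For $W\succ0$ of order $n-1$, put $T=W^{1/2}$ and
\[
 A_{W,\gamma}=-I+\begin{bmatrix}TJT^{-1}&\gamma^{-1}Tf\\0&0\end{bmatrix}.
\]
Let $p_{W,\gamma}$ be its polynomial \eqref{eq:P}. Write $\zeta=z+1$ and $v=(1,\zeta,\dots,\zeta^{n-2})^T$. Then
\[
 \gamma x(zI-A_{W,\gamma})^{-1}=
 \begin{bmatrix}0&x\zeta^{-n}Tv\\0&0\end{bmatrix}
 +\gamma x\begin{bmatrix}T(\zeta I-J)^{-1}T^{-1}&0\\0&\zeta^{-1}\end{bmatrix}.
\]
Since $|\zeta|\ge\max\{1,x\}$, the second term is $\bigO(\gamma)$, uniformly for $x>0$ and for $W$ in a compact set of positive definite matrices. Define
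\[
 \psi_W(z)=x^2|\zeta|^{-2n}v^*Wv,\qquad \Phi(W)=\sup_{x>0}\psi_W(z).
\]
The function $\Phi$ is Lipschitz, because $x^2|\zeta|^{-2n}\|v\|^2\le n$. As $\gamma\to0$, uniformly on such compact sets,
\begin{equation}\label{eq:lim}
 \gamma^2\K(A_{W,\gamma})^2\to\Phi(W),\qquad p_{W,\gamma}\to|\zeta|^{2n}-x^2v^*Wv .
\end{equation}
The second limit holds pointwise for $x>0$. It holds coefficientwise as well, since the degrees are bounded.

\emph{A flat member.} By Lemma~\ref{lem:V}(d), the map $E\mapsto v^*Ev$ is a bijection from the Hermitian matrices onto $\V_{n-2}$. Define $W_0\succ0$ by truncating the Bergman kernel series:
\[
 v^*W_0v=16\sum_{j=0}^{n-2}(j+1)\,\big|(z-1)^j(z+1)^{n-2-j}\big|^2 .
\]
Put $u=|z-1|^2/|z+1|^2$. Then $1-u=4x/|\zeta|^2$, and so $\psi_{W_0}=1-nu^{n-1}+(n-1)u^n$. Therefore
\[
 1-n|z-1|^{2n-2}\le\psi_{W_0}(z)\le1\qquad(x>0).
\]
Choose $\eta>0$ so that the closed ball $\mathcal B$ of Hermitian matrices with center $W_0$ and radius $3\eta$ contains only positive definite matrices. Let $\mathcal E$ be the set of Hermitian $E$ with $\|E\|=\eta$ for which $v^*Ev$ has total degree at most $n-2$.

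Expand $v^*Ev$ about $z=1$ and rescale. Equivalence of norms on polynomials of degree at most $n-2$ gives a constant $c_1>0$ with
\[
 \max_{|z-1|\le\varrho}|\psi_E(z)|\ge c_1\varrho^{n-2}\qquad(E\in\mathcal E,\ 0<\varrho\le\tfrac12).
\]
Fix $\varrho$ so small that $3\delta:=c_1\varrho^{n-2}-n\varrho^{2n-2}>0$. Since $\psi_W$ is linear in $W$,
\begin{equation}\label{eq:pm}
 \max\{\Phi(W_0+E),\Phi(W_0-E)\}\ge1+3\delta\qquad(E\in\mathcal E).
\end{equation}
Choose $\epsilon\in(0,\eta]$ so that $\Phi$ changes by at most $\delta$ over distances up to $2\epsilon$. Put $W_1=(1-\epsilon/\|W_0\|)W_0$. Then $\Phi(W_1)<1$.

\emph{Matching the evaluations.} Theorem~\ref{thm:intC} gives $p_{W,\gamma}-p_{W_1,\gamma}=x^2q_{W,\gamma}$ with $q_{W,\gamma}\in\V_{n-2}(Q)$. Let $\sigma=\sqrt{1-\gamma^2}$. The substitution $x\mapsto x/\sigma$ maps $\V_{n-2}(Q)$ onto $\V_{n-2}$. Hence
\[
 q_{W,\gamma}(x/\sigma,y)=-v^*\Psi_\gamma(W)v
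\]
defines a continuous Hermitian-valued map $\Psi_\gamma$. By \eqref{eq:lim}, there is $\gamma_n>0$ such that, for $\gamma<\gamma_n$ and all $W\in\mathcal B$,
\[
 \gamma\K(A_{W_1,\gamma})<1,\qquad
 |\gamma^2\K(A_{W,\gamma})^2-\Phi(W)|\le\delta,\qquad
 \|\Psi_\gamma(W)-(W-W_1)\|\le\epsilon .
\]
Set $A_1=A_{W_1,\gamma}$. None of these choices depends on the angles.

Given the angles, let $\phi=\prod_{j=1}^{n-2}(x\sin\theta_j-y\cos\theta_j)$. A real multiple of $\phi(x/\sigma,y)$ equals $v^*Ev$ for some $E\in\mathcal E$. By \eqref{eq:pm}, we can choose its sign so that $\Phi(W_0+E)\ge1+3\delta$.

The closed ball of radius $\epsilon$ about $W_1+E$ lies in $\mathcal B$, and $W\mapsto W-\Psi_\gamma(W)+E$ maps it into itself. Brouwer's theorem gives $W_2$ in this ball with $\Psi_\gamma(W_2)=E$. Let $A_2=A_{W_2,\gamma}$. The polynomials of $A_1$ and $A_2$ differ by a multiple of $x^2\phi$, so the evaluations agree at the given angles. Finally, $\|W_2-(W_0+E)\|\le2\epsilon$, which gives $\gamma^2\K(A_2)^2\ge1+\delta$.
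\end{proof}

Suppose a level-set test makes at most $n-2$ evaluations on $A_1$. Add arbitrary angles if necessary, and take the corresponding $A_2$. By induction, the test makes the same queries on $A_2$ and receives the same replies. It is therefore wrong on one of the two inputs. This proves Theorem~\ref{thm:main}(ii) for (C).

\section{An exact certificate for discrete-time Kreiss constants}\label{sec:D}
Here $p_\gamma$ need not be a polynomial in $x$ and $y$, so we use trigonometric interpolation.

\subsection{Recovering the level sets from $2n-1$ rays}
\begin{theorem}
In \textup{(D)}, one can recover $p_\gamma$ in $\bigO(n^3)$ operations from $\Lambda(A)$ and evaluations at any $2n-1$ distinct angles in $(-\pi,\pi]$.
\end{theorem}
\begin{proof}
We have
\[
 P_\gamma=(r^2-\gamma^2(r-1)^2)I+AA^*-r\e^{\ii\theta}A^*-r\e^{-\ii\theta}A .
\]
Thus $p_\gamma$ is a trigonometric polynomial of degree at most $n$ in $\theta$. Its extreme coefficients are $\det(-rA^*)$ and $\det(-rA)$, which do not depend on $\gamma$. Subtracting the polynomial for $\gamma=0$ shows that $p_\gamma-|\chi(z)|^2$ has trigonometric degree at most $n-1$. Now interpolate the coefficient of each power of $r$.
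\end{proof}

\subsection{Adapting Algorithm 2.1}
Put $z=(1+\rho)(1+\ii s)/(1-\ii s)$. This omits only the ray $\theta=\pi$, which affects neither $\mu(\Z(\gamma))$ nor \eqref{eq:neg}. Equation \eqref{eq:form} holds with $\alpha=1+s^2$ and $c=(1-\gamma^2)(1+s^2)$. Again $\kappa=\alpha c\rho^2\le t^4/(1-\gamma^2)$. The proofs in \S\S\ref{sec:test}--\ref{sec:cost} therefore apply unchanged. They give Theorems~\ref{thm:main}(i) and~\ref{thm:exact} for (D).

\section{An exact certificate for the distance to uncontrollability}\label{sec:U}
In this section we write an element of $\V_j$ as $q(z,\bar z)$, and also regard $q(z,w)$ as a polynomial in two independent complex variables.

\subsection{Recovering the level sets and adapting Algorithm 2.1}
\begin{theorem}\label{thm:intU}
For every Hermitian $C$,
\[
 \det\big((A-zI)(A-zI)^*+C\big)-|\chi(z)|^2\in\V_{n-1}.
\]
Consequently, in \textup{(U)} one can recover $p_\gamma$ in $\bigO(n^3)$ operations from $\Lambda(A)$ and evaluations at any $n$ angles distinct modulo $\pi$.
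\end{theorem}
\begin{proof}
The polynomial $\det((zI-A)(wI-A^*)+C)$ has degree at most $n$ in each variable. The coefficient of $z^n$ is $\det(wI-A^*)$, and that of $w^n$ is $\det(zI-A)$. Neither depends on $C$. Subtract the polynomial for $C=0$, and apply parts (d) and (c) of Lemma~\ref{lem:V}.
\end{proof}

With $z=\rho(1+\ii s)/(1-\ii s)$, equation \eqref{eq:form} holds for $\alpha=c=1+s^2$. In the proof of Theorem~\ref{thm:gap}, take $\kappa=\alpha c=(1+s^2)^2$. Nothing else in \S\S\ref{sec:test}--\ref{sec:cost} changes. This completes the proofs of Theorems~\ref{thm:main}(i) and~\ref{thm:exact}.

\subsection{Systems with a prescribed determinant}
The lower bounds need a quantitative converse to Theorem~\ref{thm:intU}. Let $J$ be the upper shift of order $n$, with indices $0,\dots,n-1$. Let $\|\cdot\|_2$ be the $L^2$ norm for normalized Lebesgue measure on the unit circle or on the torus $|z|=|w|=1$. For $q\in\V_{n-1}$, define
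\[
 \|q\|_\circ=\|(1-zw)\,q(z,w)\|_2 .
\]
The weight $1-zw$ allows a radius of order $n^{-2}$ in the next theorem, which is what Theorem~\ref{thm:main}(iii) requires.

\begin{theorem}\label{thm:real}
If $q\in\V_{n-1}$ and $\|q\|_\circ\le1/(200n^2)$, there is a Hermitian $C$ with $\|C\|_F\le2\|q\|_\circ$ and
\[
 \det\big((zI-J)(zI-J)^*+C\big)=|z|^{2n}+q(z,\bar z).
\]
\end{theorem}
\begin{proof}
On the torus, set
\[
 a=1/z,\qquad b=1/w,\qquad R_a=(I-aJ)^{-1}=\sum_{j<n}a^jJ^j,\qquad Y=ab\,R_b^TR_a.
\]
Then
\[
 \det\big((zI-J)(wI-J^T)+C\big)=(zw)^n\det(I+CY)=(zw)^n+L(C)+E(C),
\]
where $L(C)=(zw)^n\tr(CY)$ is the part linear in $C$, and $E(C)$ is the remainder.

\emph{The linear part.} Expanding the trace gives
\[
 L(C)=\sum_{i,j=0}^{n-1}G_{ij}z^{n-1-i}w^{n-1-j},\qquad G_{ij}=\sum_{l\ge0}C_{i+l,j+l},
\]
with out-of-range entries read as zero. Thus $C_{ij}=G_{ij}-G_{i+1,j+1}$, and $L$ is a bijection from the Hermitian matrices onto $\V_{n-1}$. Moreover, $C_{ij}$ is the coefficient of $z^{n-1-i}w^{n-1-j}$ in $(1-zw)L(C)$. Parseval's identity yields
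\begin{equation}\label{eq:Linv}
 \|L^{-1}q\|_F\le\|q\|_\circ .
\end{equation}
By Theorem~\ref{thm:intU}, the remainder $E(C)$ also lies in $\V_{n-1}$.

\emph{The remainder.} Assume $\|C\|_F\le1/(4n^2)$. Let $u_a=(1,a,\dots,a^{n-1})^T$. We have $J^TJ=I-e_0e_0^T$ and
\[
 I-abJ^TJ=(I-bJ^T)+(I-aJ)-(I-bJ^T)(I-aJ).
\]
Multiplying by $R_b^T$ on the left and $R_a$ on the right gives
\begin{equation}\label{eq:res}
 (1-ab)R_b^TR_a=(R_a-I)+R_b^T-ab\,u_bu_a^T .
\end{equation}
Each of the three terms on the right has Frobenius norm at most $n$, as does $R_a$. Hence
\[
 \|Y\|_F\le M(ab):=\min\{n^2,\ 3n/|1-ab|\}.
\]
Since $|1-\e^{\ii\theta}|\ge2|\theta|/\pi$ for $|\theta|\le\pi$,
\[
 \|M\|_2^2\le\frac1\pi\int_0^\infty\min\Big\{n^2,\frac{3\pi n}{2\theta}\Big\}^2d\theta=3n^3 .
\]
Consider the seminorm $\nu(X)=\|CX\|_F+|\tr(CX)|$. It satisfies
\begin{equation}\label{eq:nu1}
 \nu(Y)\le2\|C\|_FM(ab)\le\tfrac12 .
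\end{equation}
By \eqref{eq:res}, it also satisfies
\begin{equation}\label{eq:nu2}
 |1-ab|\,\nu(Y)\le\nu(R_a-I)+\nu(R_b^T)+2\sqrt n\,\|Cu_b\| .
\end{equation}
Each term on the right of \eqref{eq:nu2} depends on only one of $a,b$, and has $L^2$ norm at most $2\sqrt n\|C\|_F$. For the last term, this is Parseval's identity. For the first, combine Parseval's identity with
\[
 \sum_{j<n}\|CJ^j\|_F^2\le n\|C\|_F^2,\qquad \sum_{j<n}|\tr(CJ^j)|^2\le n\|C\|_F^2 ,
\]
where the second bound is Cauchy--Schwarz along the diagonals of $C$. The middle term is treated in the same way.

We have $|\log(1+\lambda)-\lambda|\le|\lambda|^2$ for $|\lambda|\le\frac12$. Summing over the eigenvalues of $CY$ and using Schur's inequality, we get $\det(I+CY)=\exp(\tr(CY)+\xi)$ with $|\xi|\le\|CY\|_F^2$. The exponent has modulus at most $\nu(Y)\le\frac12$. Therefore $|E(C)|\le2\nu(Y)^2$ on the torus.

Now bound one factor $\nu(Y)$ by \eqref{eq:nu1} and the other by \eqref{eq:nu2}. The pairs $(a,ab)$ and $(b,ab)$ are uniformly distributed on the torus, so the $L^2$ norm of each resulting product factors. Thus
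\begin{equation}\label{eq:E}
 \|E(C)\|_\circ\le4\|C\|_F\cdot\sqrt3\,n^{3/2}\cdot6\sqrt n\,\|C\|_F\le42n^2\|C\|_F^2 .
\end{equation}

\emph{The fixed point.} Let $g=\|q\|_\circ$. By \eqref{eq:Linv} and \eqref{eq:E}, the continuous map $C\mapsto L^{-1}(q-E(C))$ sends the Hermitian ball $\|C\|_F\le2g$ into itself, because $g+168n^2g^2\le2g$. Brouwer's theorem gives the required $C$.
\end{proof}

The next lemma converts information about the determinant into information about the smallest eigenvalue.

\begin{lemma}\label{lem:eig}
Let $C$ be Hermitian with $\|C\|\le1/(100n^2)$, and let $P=(zI-J)(zI-J)^*+C$. Then $\lambda_{\min}(P)$ has the same sign as $\det P$. If $r=|z|<1$, then
\[
 |\lambda_{\min}(P)|\ge\tfrac12(1-r)^2\,|\det P| .
\]
\end{lemma}
\begin{proof}
Let $\lambda_j$ and $\lambda_j^0$ be the eigenvalues of $P$ and $P-C$, in increasing order. The leading block of $P-C$ of order $n-1$ is tridiagonal Toeplitz. Its eigenvalues are $1+r^2-2r\cos(j\pi/n)$ for $1\le j<n$. Interlacing gives $\lambda^0_{j+1}\ge\sin^2(j\pi/n)$. In particular, $\lambda_2\ge4/n^2-\|C\|>0$, which proves the claim about signs.

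Since $\sum_{j=1}^{n-1}\csc^2(j\pi/n)=(n^2-1)/3$, we have for $r<1$
\[
 \prod_{j\ge2}\lambda_j\le\e^{n^2\|C\|/3}\prod_{j\ge2}\lambda_j^0\le2\|\adj(zI-J)\|^2\le\frac2{(1-r)^2}.
\]
The last step uses $\adj(zI-J)=\sum_{j<n}z^{n-1-j}J^j$.
\end{proof}

We pass from $C$ to a system by choosing $\sigma>0$ with $\sigma^2\|C\|\le\gamma^2$ and setting
\begin{equation}\label{eq:sys}
 A=\sigma J,\qquad B=(\gamma^2I+\sigma^2C)^{1/2}.
\end{equation}
With $P$ as in Lemma~\ref{lem:eig}, we then have
\begin{equation}\label{eq:tau}
 P_\gamma(\sigma z)=\sigma^2P(z),\qquad \tau(A,B)^2=\gamma^2+\sigma^2\min_z\lambda_{\min}(P(z)).
\end{equation}

\begin{remark}\label{rem:tie}
For $n=2$ and small $\varrho>0$, Theorem~\ref{thm:real} realizes the determinant $(|z|^2-\varrho^2)^2$. The resulting system has $\tau=\gamma$, yet every angle lies in $\Z(\gamma)$. This is why Algorithm 2.1 uses a second level.
\end{remark}

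\subsection{The optimal number of evaluations}
Given $k\ge1$ angles, let $\phi$ be a real multiple of $\prod_{j=1}^k(x\sin\theta_j-y\cos\theta_j)$, normalized so that
\begin{equation}\label{eq:phi}
 \max_{|z|=1}|\phi(z,\bar z)|=\phi(z_0,\bar z_0)=1\quad\text{for some }|z_0|=1 .
\end{equation}
Every point of the torus is a unimodular multiple of a point $(u,\bar u)$ with $|u|=1$. Since $\phi$ is homogeneous, it follows that $|\phi(z,w)|\le1$ on the whole torus.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for \textup{(U)}]
Put $\eta=1/(800n^2)$ and $\beta=\eta^2/8$. Apply Theorem~\ref{thm:real} to $q_1=\beta$, and form \eqref{eq:sys} with $\sigma=\gamma$. The determinant $|z|^{2n}+\beta$ is positive, so $\tau>\gamma$ by Lemma~\ref{lem:eig} and \eqref{eq:tau}.

Suppose a test makes at most $n-1$ evaluations on this system. Complete its angles to a list of $n-1$, take $\phi$ as in \eqref{eq:phi}, and put $q_2=\beta-\eta\phi$. Then $q_2\in\V_{n-1}$ and $\|q_2\|_\circ\le2\beta+2\eta\le1/(200n^2)$. Theorem~\ref{thm:real} gives a second system with the same $A$ and the same evaluations at those angles. The test therefore answers ``no'' on both.

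However, at $z=rz_0$ with $r^{n+1}=\eta/2$,
\[
 |z|^{2n}+q_2=\beta-\tfrac12\eta r^{n-1}\le\beta-\tfrac14\eta^2<0 .
\]
So the second system has $\tau<\gamma$, a contradiction.
\end{proof}

To obtain a fixed relative gap, we localize the perturbation near $z_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{Upper bound.} The bound $n$ is part (i). For the other bound we use the known fact that a minimizer $z_\star$ is a Rayleigh quotient of $A$; compare \cite{EH91}. Let $v$ be a unit left singular vector for the singular value $\tau$ at $z_\star$. For some constant $c_0$ and all $z$,
\[
 \tau^2\le\smin([\,A-zI\ \ B\,])^2\le\|(A-zI)^*v\|^2+\|B^*v\|^2=|z-v^*Av|^2+c_0 .
\]
Equality holds throughout at $z_\star$. Hence $z_\star=v^*Av$ and $c_0=\tau^2$. In particular, $|z_\star|\le1$.

If $\tau^2\le(1-\eps)\gamma^2$, the objective is thus at most $\gamma$ on the closed disk of radius $\gamma\sqrt\eps$ about $z_\star$. One of $\lceil\pi/(2\gamma\sqrt\eps)\rceil$ equally spaced lines through the origin meets this disk, and $p_\gamma$ has a real zero on that line. If $\tau>\gamma$, it has no real zero on any line.

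\emph{Lower bound.} Let $k$ now be the integer part of the claimed lower bound. We show that $k$ evaluations do not suffice. If $k=0$, compare $(A,B)=(0,0)$ with $(0,2\gamma I)$. Otherwise put
\[
 N=16k\le n,\qquad \sigma=10^3N\gamma\sqrt\eps\le1,\qquad
 \eta=\frac{k^2}{1600N^2},\qquad \beta=\min\Big\{\frac\eta{128},\frac1{800N^2}\Big\}.
\]
We use Theorem~\ref{thm:real} in dimension $N$. Its matrices satisfy $\sigma^2\|C\|\le10^4\eps\gamma^2\le\gamma^2$, so \eqref{eq:sys} is defined and has $\|A\|\le1$. To reach dimension $n$, append the diagonal blocks $0$ to $A$ and $2\gamma I$ to $B$. This appends a fixed positive definite block to $P_\gamma$.

The system obtained from $q_1=\beta$ has $\tau>\gamma$. Suppose a test makes at most $k$ evaluations on it. Complete its angles to a list of $k$, and take $\phi$ and $z_0$ from \eqref{eq:phi}. Define
\[
 h(u)=\frac1k\sum_{j<k}u^j,\qquad
 q_2(z,w)=\beta-\eta\,\phi(z,w)\,h(z\bar z_0)^2\,h(wz_0)^2 .
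\]
This polynomial is real when $w=\bar z$ and has degree at most $3k-2$ in each variable. Thus $q_2\in\V_{N-1}$.

On the unit circle, $|h|\le1$ and $|(1-u)h(u)|\le2/k$, while $\|h\|_2=k^{-1/2}$. On the torus, $|1-zw|\le|1-z\bar z_0|+|1-wz_0|$. Therefore
\[
 \|q_2\|_\circ\le2\beta+2\eta\,\|(1-u)h^2\|_2\,\|h^2\|_2\le2\beta+\frac{4\eta}{k^2}\le\frac1{200N^2}.
\]
Theorem~\ref{thm:real} gives a second system with the same $A$. Since $q_2-q_1$ vanishes on the queried lines, the test answers ``no'' on it too.

Take $z=rz_0$ with $r=2^{-1/k}$. There $\phi=\frac12$ and $h(r)\ge\frac12$. Also $r^{2N}=2^{-32}\le\eta/128$, since $\eta=1/409600$. Hence
\[
 |z|^{2N}+q_2\le\frac\eta{128}+\frac\eta{128}-\frac\eta{32}=-\frac\eta{64}.
\]
As $1-r\ge1/(2k)$, Lemma~\ref{lem:eig} gives
\[
 \lambda_{\min}(P(z))\le-\frac{\eta}{512k^2}\le-\frac{10^{-6}}{N^2}.
\]
By \eqref{eq:tau}, the second system has $\tau^2\le(1-\eps)\gamma^2$. The answer ``no'' is therefore wrong.
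\end{proof}

\section{Concluding remarks}\label{sec:end}
The positive-measure property of Mitchell's certificates can be decided from a linear number of evaluations at angles fixed in advance. Adaptivity cannot save a single evaluation in the worst case for the distance to uncontrollability, or for continuous-time Kreiss constants at small levels. A second, computable level settles the case $\gamma=\gs$ as well.

The operation counts assume exact arithmetic. We make no claim of floating-point stability and report no experiments. The lower bounds apply to deterministic tests that see $\Lambda(A)$ and the pencil spectra at the tested level. They do not restrict methods that use the matrix entries in other ways, such as the randomized algorithm of \S\ref{sec:cost}.

We have not determined whether $2n-1$ is optimal for (D), whether $n-1$ is optimal for (C) at every level, or how many evaluations (U) requires when the number of inputs is fixed.

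\end{document}
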